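# Smooth Convex Non-Ellipsoidal Trust Regions Admit 3n/2 − O(1) Separated Local Solutions, and This Is Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic has at most one local non-global minimizer on a Euclidean ball, and Williamson gave an explicit test for its existence in two dimensions. We study what replaces this bound when the trust region has another shape. Let $K\subset\mathbb R^n$, $n\ge3$, be a convex body with $C^\infty$ boundary that is not an ellipsoid. We prove that some quadratic has at least $3n/2-C$ strict non-global minimizers on $K$, where $C$ is an absolute constant. These minimizers are separated, meaning that they lie in different connected components of one sublevel set. For separated minimizers the bound is optimal up to the additive constant: on an explicit body bounded by a cubic hypersurface, no sublevel set of a quadratic has more than $3n/2+9$ components. On the same body a quadratic has at most $2n-1$ strict local minimizers, separated or not.

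# Chapter 1. Introduction

We consider the trust region subproblem with a region of general shape,

**Problem STR:**
$$\text{minimize } q(s)=g^Ts+\tfrac12s^THs\qquad\text{subject to } s\in K .$$

Here $H$ is symmetric and $K\subset\mathbb R^n$ is a convex body, that is, a compact convex set with interior points. A local solution that is not global is called a *non-global solution*. All norms are Euclidean, and a *quadratic* is a polynomial of degree at most two.

We measure the worst case over all $g$ and $H$ by two numbers.

- $N(K)$ is the supremum of the number of strict local solutions.
- $\beta(K)$ is the supremum, also over $\gamma\in\mathbb R$, of the number of connected components of $\{s\in K:q(s)\le\gamma\}$. This is the set of steps that achieve a prescribed decrease in the model.

We will see that $\beta(K)\le N(K)$. Both numbers equal two for an ellipsoid, in every dimension. Our goal is to show that the least value of $\beta(K)$ among all other smooth convex bodies is $3n/2+O(1)$.

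# Chapter 2. Non-Global Solutions and the Shape of the Trust Region

## 2.1 Background

Gay [1981] and Sorensen [1982] characterized the global solutions on a ball. Williamson [1990] needed all local solutions in order to solve a two-dimensional version of the subproblem of Celis, Dennis and Tapia [1985]. Her Theorem 6.7 gives necessary and sufficient conditions for a non-global solution on a disc with non-degenerate data.

Martínez [1994] proved that in every dimension there is at most one non-global solution on a ball or a sphere. Wang and Xia [2020] closed the gap between his necessary and his sufficient conditions, so the theory for the ball is complete. We will use the following form of these results. The problem on a sphere reduces to that on a ball by subtracting a large multiple of $\|y\|^2$.

**Lemma 2.1** Gay [1981], Sorensen [1982], Martínez [1994], Wang and Xia [2020].

*Let $m\ge2$ and $\Lambda_1<\Lambda_2\le\dots\le\Lambda_m$. Consider minimizing $\sum_i(\Lambda_iy_i^2+2c_iy_i)$ on the sphere $\|y\|=\Delta>0$. Put $y(\mu)_i=-c_i/(\Lambda_i+\mu)$ and $\varphi(\mu)=\|y(\mu)\|^2$.*

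*(i) There are at most two local solutions.*

*(ii) If $c_1\ne0$, the unique global solution is $y(\mu)$, where $\mu>-\Lambda_1$ and $\varphi(\mu)=\Delta^2$.*

*(iii) A non-global solution has the form $y(\mu)$ with $-\Lambda_2<\mu<-\Lambda_1$, $\varphi(\mu)=\Delta^2$ and $\varphi'(\mu)>0$.*

Ai, Zhang and Yuan [2024] proved that under one quadratic constraint there are at most two non-global solutions, provided the two Hessians are jointly definite. Song, Xia and Liu [2021] obtained arbitrarily many by coupling the ball problem to a specially chosen convex program. Our question is different, since the region is given and only the quadratic may be chosen.

## 2.2 The New Results

**Theorem 2.1** The lower bound.

*There is an absolute constant $C$ with the following property. If $n\ge3$ and $K\subset\mathbb R^n$ is a convex body with $C^\infty$ boundary that is not an ellipsoid, then*
$$\beta(K)\ge\tfrac32n-C .$$
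*Moreover, for some $g$ and $H$, problem STR has at least $\frac32n-C$ strict non-global solutions lying in different components of one sublevel set.*

**Theorem 2.2** Sharpness.

*Let $n\ge3$ and $p(t)=(1-t^2)(4+t)$. The set*
$$K_*=\{(t,y)\in[-1,1]\times\mathbb R^{n-1}:\|y\|^2\le p(t)\}$$
*is a convex body with analytic boundary and is not an ellipsoid. It satisfies*
$$\beta(K_*)\le\tfrac32n+9,\qquad N(K_*)\le2n-1 .$$

The lower bound comes from a single boundary point. Suppose that $\partial K$ is $C^3$ near a point where its second fundamental form is definite, and put $m=n-1$. In suitable affine coordinates $(x,t)\in\mathbb R^m\times\mathbb R$ centered at that point, $K$ is locally given by
$$t\ge h(x),\qquad h(x)=\|x\|^2+T(x)+o(\|x\|^3),\tag{2.1}$$
where $T$ is a cubic form. The *defect* of $T$ is the least codimension of a subspace on which $T(x)=\ell(x)\|x\|^2$ for some linear form $\ell$, possibly zero.

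**Theorem 2.3** The bound at one boundary point.

*Let $n\ge3$ and let the convex body $K$ have the form (2.1) at some point, where $T$ has defect $r\ge1$. Then*
$$\beta(K)\ge\tfrac32(n-r)-8\qquad\text{and}\qquad\beta(K)\ge\tfrac32n+2^{r^{1/6}/2}-C',$$
*where $C'$ is an absolute constant.*

Thus a body can come within a constant of the minimum only if its defect is bounded at every such point. The constants $C$ and $C'$ given by the proof are large.

## 2.3 Overview of the Proof

Chapter 3 converts problem STR, near a boundary point, into an unconstrained problem for a quartic polynomial. Chapter 4 first treats $T=x_1^3$, where every two additional variables yield three additional solutions. It then combines copies of this construction to handle a general $T$. Chapter 5 proves Theorem 2.2 by counting the zeros of a discriminant.

We use standard facts about the dimension of semialgebraic sets; see Bochnak, Coste and Roy [1998].

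# Chapter 3. Conversion to a Cubic Model

## 3.1 Preliminaries

Let $f$ be continuous on a locally compact metric space $X$. A *well* of $f$ is a compact set $B$ such that $f>0$ on the boundary of $B$ in $X$ and $f<0$ somewhere in $B$. We say that $f$ *has $k$ wells* if it has at least $k$ pairwise disjoint wells.

**Lemma 3.1**

*(i) If $f$ has $k$ wells and $f_\delta\to f$ uniformly on compact sets, then the same sets are wells of $f_\delta$ for small $\delta$.*

*(ii) If $f$ has $k$ wells, so does $f(x)+A(\eta-\eta_0(x))$ on $X\times\mathbb R^j$, for any positive definite quadratic form $A$ and any continuous $\eta_0$.*

*(iii) Let $P\ge0$ be continuous. If the restriction of $f$ to $Y=\{P=0\}$ has $k$ wells, then $f+RP$ has $k$ wells for large $R$.*

**Proof** Part (i) is immediate. For (ii), replace each well $B$ by $\{x\in B,\ A(\eta-\eta_0(x))\le R\}$ with $R>\max_B|f|$.

For (iii), take small closed neighborhoods $B'$ in $X$ of the sets $B\cap\{f\le0\}$. They are compact and disjoint, and $B'\cap Y\subset B$. Hence $f>0$ on $\partial B'\cap Y$, and so $f+RP>0$ on $\partial B'$ for large $R$. □

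We will often use (i) and (ii) after a substitution depending on $\delta$. On each bounded open set, and for small $\delta$, the substitution will be a homeomorphism onto an open set. It therefore carries wells to wells.

**Lemma 3.2**

*We have $\beta(K)\ge k$ if and only if some quadratic has $k$ wells on $K$. In that case some quadratic has $k$ strict local minimizers with distinct values, lying in different components of one sublevel set.*

**Proof** Each well cuts out a nonempty open and closed subset of $\{q\le0\}$. Conversely, a compact set $\{q\le\gamma\}$ with at least $k$ components splits into $k$ disjoint nonempty compact sets. Small closed neighborhoods of these are wells of $q-\gamma-\varepsilon$ for small $\varepsilon>0$.

Given wells $B_1,\dots,B_k$ of $q$, put $v_j(a)=\min_{s\in B_j}(q(s)+a^Ts)$. This function is concave. Wherever it is differentiable, the minimizer is unique and equals $\nabla v_j(a)$. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence, for almost every small $a$, the $k$ minimizers are unique, lie in the relative interiors of the wells, and have distinct values. □

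## 3.2 The Cubic Model

Let $\mathcal Q$ be the space of functions $Q(x,\|x\|^2)$ on $\mathbb R^m$, where $Q$ is a quadratic on $\mathbb R^{m+1}$. Its elements have the form
$$\text{quadratic}+\ell(x)\|x\|^2+\sigma\|x\|^4 .$$
Let $w(f)$, or $w_m(f)$, be the supremum of the number of wells of the functions in $f+\mathcal Q$.

For a cubic form $T$, the number $w(T)$ is unchanged by an orthogonal substitution, by multiplying $T$ by a nonzero constant, and by adding $\ell(x)\|x\|^2$. Lemma 3.1(iii) gives $w(T)\ge w(T|_X)$ for every subspace $X$.

**Lemma 3.3**

*If $K$ has the form (2.1) at some point, then $\beta(K)\ge w(T)$.*

**Proof** Let $f=T+Q(x,\|x\|^2)$ have $k$ wells, and consider the quadratic
$$q_\delta(x,t)=\delta^{-3}(t-\|x\|^2)+Q(x/\delta,t/\delta^2).$$
Parametrize $K$ near the origin by $x=\delta\xi$ and $t=h(\delta\xi)+\delta^3\eta$, with $\eta\ge0$. Then $q_\delta\to f(\xi)+\eta$ uniformly on compact sets. Each well $B$ of $f$ gives a well $B\times[0,R]$ of this limit on the half-space, for large $R$. Lemmas 3.1(i) and 3.2 finish the proof. □

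**Lemma 3.4**

*Under the hypotheses of Theorem 2.1, $K$ has the form (2.1) at some point with defect at least one.*

**Proof** The Fubini–Pick cubic form at the point (2.1) is a nonzero multiple of the trace-free part of $T$. It therefore vanishes exactly when the defect is zero. The Maschke–Pick–Berwald theorem states that a connected smooth nondegenerate hypersurface in $\mathbb R^n$, $n\ge3$, on which this form vanishes identically is an open part of a nondegenerate quadric; see Nomizu and Sasaki [1994, Chapter II].

Let $\mathcal U$ be a component of the open subset of $\partial K$ where the second fundamental form is definite. This subset contains any point of $K$ farthest from a fixed point, so it is nonempty.

If the defect vanishes throughout $\mathcal U$, then $\mathcal U$ lies in a nondegenerate quadric whose second fundamental form is definite everywhere. By continuity $\mathcal U$ is closed, so $\mathcal U=\partial K$. A quadric with a compact component is an ellipsoid, contrary to the hypothesis. □

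# Chapter 4. The Wells of the Cubic Model

## 4.1 The Rank-One Case

The constant $3/2$ comes from alternating between a cubic and a sextic.

**Lemma 4.1**

*For $m\ge1$,*
$$w_{m+1}(x_1^3)\ge w_m(\|x\|^6)+1,\qquad w_{m+1}(\|x\|^6)\ge w_m(x_1^3)+2 .$$
*Consequently $w_m(\|x\|^6)\ge\lfloor3(m+1)/2\rfloor$.*

**Proof** The polynomials $(x^2-1)^2-\varepsilon$ and $(x^3-7x-6)^2-\varepsilon$ show that $w_1(x^3)\ge2$ and $w_1(x^6)\ge3$. The last assertion therefore follows from the two inequalities by induction. To prove them, write points of $\mathbb R^{m+1}$ as $(y,z)\in\mathbb R\times\mathbb R^m$, and put $s=y^2+\|z\|^2$.

1. *The first inequality.* The identity
$$\tfrac14(s+y)^2-y^3=\tfrac14(s-y)^2+y\|z\|^2$$
shows that this function is nonnegative and vanishes only at $(0,0)$ and $(1,0)$. Fix $c$ slightly below $1/4$, so that a small ball about $(1,0)$ is a well of $c(s+y)^2-y^3$.

   Let $\|\xi\|^6+Q(\xi,\|\xi\|^2)$ have $k$ wells, and set
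$$F_\delta=c(s+y)^2-y^3+\delta^6Q(z/\delta,-y/\delta^2)\ \in\ -y^3+\mathcal Q .$$
The last term tends to zero on compact sets, so the well about $(1,0)$ persists. Under the substitution $z=\delta\xi$, $y=-\delta^2\|\xi\|^2+\delta^3\eta$ we have
$$\delta^{-6}F_\delta\to c\eta^2+\|\xi\|^6+Q(\xi,\|\xi\|^2).$$
This gives $k$ further wells, which shrink to the origin.

2. *The second inequality.* Expanding both sides verifies that
$$(2y-3s+21)^2+(s-9)^2(s-5)=\big(y(s-7)-6\big)^2+\|z\|^2\big((s-7)^2-4\big).$$
Use the left side for $s>5$ and the right side for $s\le5$. The function is then seen to be nonnegative, with zeros exactly at $(-1,0)$, $(-2,0)$ and $(3,0)$.

   Put $Y=y-3$, $\tau=s-9$ and $\rho=\tau-6Y=Y^2+\|z\|^2$. The function is the case $c=4$ of
$$F=(2Y-3\tau)^2+c\tau^2+\tau^3\ \in\ s^3+\mathcal Q .$$
Fix $c$ slightly below $4$, so that small balls about $(-1,0)$ and $(-2,0)$ are wells of $F$.

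   Let $\kappa>0$, and let $P$ be a quadratic on $\mathbb R^m\times\mathbb R$ that does not contain the square of its last variable. Put $\tilde Y=Y-\kappa\delta^{1/3}z_1/6$ and $\tilde\tau=\tau-\kappa\delta^{1/3}z_1$, so that $\tilde\tau=6\tilde Y+\rho$. Define
$$F_\delta=(2\tilde Y-3\tilde\tau)^2+c\tilde\tau^2+\tau^3+\delta^4P(z/\delta,\rho/\delta^2)\ \in\ s^3+\mathcal Q .$$
Then $F_\delta\to F$ on compact sets, so the two wells persist.

   Now substitute $z=\delta\xi$ and $\tilde Y=\delta^2\eta$. We get $\rho/\delta^2\to\|\xi\|^2$ and $\tau=\kappa\delta^{4/3}\xi_1+O(\delta^2)$. Therefore
$$\delta^{-4}F_\delta\to(16\eta+3\|\xi\|^2)^2+c(6\eta+\|\xi\|^2)^2+\kappa^3\xi_1^3+P(\xi,\|\xi\|^2).$$
The first two terms are a positive definite form in $(\eta,\|\xi\|^2)$. They equal $\alpha(\eta-\alpha'\|\xi\|^2)^2+\sigma_0\|\xi\|^4$, with $\alpha,\sigma_0>0$.

   Let $f\in\xi_1^3+\mathcal Q$ have $k\ge2$ wells. On the line through the minimizers of two wells, $f$ is a nonconstant polynomial of degree at most four with two local minima. So its coefficient $\sigma$ of $\|\xi\|^4$ is positive. We can then choose $\kappa$ and $P$ so that the limit is
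$$\alpha(\eta-\alpha'\|\xi\|^2)^2+(\sigma_0/\sigma)f(\xi).$$
This gives $k$ further wells, which shrink to $(3,0)$. □

Define $\chi(1)=2$, and $\chi(M)=\lfloor3M/2\rfloor$ for $M=0$ and for $M\ge2$.

**Lemma 4.2**

*Let $M\ge1$ and $b\neq0$. On any sphere centered at the origin of $\mathbb R^M$, the sum of $bx_1^3$ and a suitable quadratic has $\chi(M)$ wells.*

**Proof** For $M=1$, make the function negative at both points of the sphere. For $M\ge2$, scaling and reflection reduce us to the unit sphere and $b=8$.

Near $(-1,0)$, write $x=(x_1,z)$ and $\rho=2(1+x_1)=\|z\|^2+O(\|z\|^4)$. The function $\rho^3+\delta^6Q(z/\delta,\rho/\delta^2)$ is $8x_1^3$ plus a quadratic. After setting $z=\delta\xi$ and dividing by $\delta^6$, it tends to $\|\xi\|^6+Q(\xi,\|\xi\|^2)$. Now apply Lemma 4.1 with $m=M-1$. □

## 4.2 The Block Case

We next run this construction on several spheres at once. Let
$$T_0(t,x)=t\sum_{i=1}^pb_i\|x_i\|^2,\qquad x_i\in\mathbb R^{M_i},\tag{4.1}$$
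where the $b_i$ are distinct and nonzero. Let $u_i$ be the first coordinate of $x_i$.

The function $\psi(t)=t^2/(1-t^2)$ has $\psi''>0$, and $\psi'$ maps $(-1,1)$ onto $\mathbb R$. Define $t_i$ by $\psi'(t_i)=-b_i$, put $r_i=\sqrt{1-t_i^2}$, and let
$$S_i=\{(t,x):t=t_i,\ \|x_i\|=r_i,\ x_j=0\text{ for }j\ne i\}.$$

**Lemma 4.3**

*Let $G$ be a cubic form. Suppose that, for each $i$, the sum of $G-b_iu_i^3$ and some quadratic has $k_i$ wells on $S_i$. Then $w(T_0+\varepsilon^3G)\ge\sum_ik_i$ for all small $\varepsilon>0$. In particular, $w(T_0)\ge\sum_i\chi(M_i)$.*

**Proof** Apply Lemma 3.1(iii) with the penalty $(t^2+\|x\|^2-1)^2$. It then suffices to add a quadratic and find the wells on the unit sphere.

Choose $a_i$ so that $\psi_i(t)=\psi(t)+a_i+b_it$ vanishes at $t_i$. It is positive elsewhere on $(-1,1)$. Put $F_0=t^2+\sum_i(a_i+b_it)\|x_i\|^2$. Eliminating $\|x_i\|^2$ on the unit sphere gives, for each $i$,
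$$F_0=\alpha_i(t-t_i)^2-b_i(t-t_i)^3+\sum_{j\ne i}d_{ij}(t)\|x_j\|^2 .$$
Here the first two terms are the cubic polynomial $(1-t^2)\psi_i(t)$, so $\alpha_i>0$. Also $d_{ij}=\psi_j-\psi_i$, so $d_{ij}(t_i)>0$.

Choose $\gamma_i$ so that
$$R_i(t)=\gamma_i(1-t^2)-\sum_{j\ne i}\frac{\alpha_j^2(t-t_j)^2}{d_{ij}(t)}$$
vanishes at $t_i$. For quadratics $q_j$ with $q_j(0)=0$, set
$$F_\varepsilon=F_0+\varepsilon^3G+\sum_j\Big[-2\varepsilon\alpha_j(t-t_j)u_j+\varepsilon^2\alpha_ju_j^2+\varepsilon^2\gamma_j\|x_j\|^2+\varepsilon^3q_j(x_j)\Big].$$

Near $S_i$ we use the coordinates $\omega=x_i/\|x_i\|$, $\eta$ and $\xi_j$ ($j\ne i$), defined by
$$t=t_i+\varepsilon r_i\omega_1+\varepsilon^{3/2}\eta,\qquad x_j=\varepsilon\,\frac{\alpha_j(t-t_j)}{d_{ij}(t)}\,e_1+\varepsilon^{3/2}\xi_j .$$
On compact sets of these coordinates, $x_i=r_i\omega+O(\varepsilon)$ and $\|x_i\|^2=1-t^2+O(\varepsilon^2)$. Completing the squares gives
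$$F_\varepsilon=\alpha_i(t-t_i-\varepsilon u_i)^2-b_i(t-t_i)^3+\varepsilon^2R_i(t)+\varepsilon^3\Big[\sum_{j\ne i}d_{ij}(t)\|\xi_j\|^2+G+q_i(x_i)\Big]+O(\varepsilon^4).$$
Hence $\varepsilon^{-3}F_\varepsilon$ tends to
$$\alpha_i\eta^2+\sum_{j\ne i}d_{ij}(t_i)\|\xi_j\|^2+\big(G-b_iu_i^3+R_i'(t_i)u_i+q_i\big)\big|_{S_i}.$$

On $S_i$ every constant is a multiple of $\|x_i\|^2$. So $R_i'(t_i)u_i+q_i$ can be made equal to any quadratic there. We obtain $k_i$ wells near each of the disjoint spheres $S_i$. The last assertion follows by taking $G=0$ and using Lemma 4.2. □

A block of odd size $M\ge3$ contributes only $3M/2-1/2$. One hyperplane section compensates for all of these losses together.

**Lemma 4.4**

*Let $A$ be a quadratic form on a Euclidean space of dimension $d$. On some subspace, the multiplicities $M_i$ of its eigenvalues satisfy $\sum_i\chi(M_i)\ge\frac32d-2$.*

**Proof** Assume $d\ge1$, and let $b_1<\dots<b_p$ be the eigenvalues, with multiplicities $n_i$. Let $v$ be a sum of unit eigenvectors, one for each $b_i$, and restrict $A$ to $v^\perp$.

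The eigenvalue $b_i$ keeps $n_i-1$ independent eigenvectors. The equation $\sum_i(b_i-\lambda)^{-1}=0$ has a root in each of the $p-1$ gaps. Each root is an eigenvalue of the restriction, with eigenvector $(A-\lambda I)^{-1}v$. This accounts for all $d-1$ dimensions. The sum is therefore at least
$$\sum_i\big(\tfrac32n_i-2\big)+2(p-1)=\tfrac32d-2 .\qquad\square$$

## 4.3 The Case of Small Defect

**Theorem 4.1**

*If a cubic form $T$ on $\mathbb R^m$ has defect $r\ge1$, then $w(T)\ge\frac32(m-r)-\frac{13}2$.*

**Proof** After subtracting a multiple of $\|x\|^2$, we may assume that $T$ vanishes on a subspace $X$ of dimension $m-r$. Take a unit vector $e\perp X$. Subtracting a further multiple, we obtain
$$T(x+te)=tA(x)+t^2\ell(x)\qquad(x\in X),$$
where $A$ is a quadratic form and $\ell$ is linear. By the minimality of $r$, some $v\in X$ has $A(v)\ne0$ or $\ell(v)\ne0$.

The equations $v^Tx=\ell(x)=A(v,x)=0$ define a subspace of $X$ of dimension at least $m-r-3$. Let $X'$ be the subspace of it given by Lemma 4.4. For $x\in X'$ and $z=x+t(e+\alpha v)$,
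$$T(z)=t\big(A(x)-\kappa(\alpha)\|x\|^2\big)+\kappa(\alpha)\,t\,\|z\|^2,\qquad\kappa(\alpha)=\frac{\alpha^2A(v)+\alpha\ell(v)}{1+\alpha^2\|v\|^2}.$$

The function $\kappa$ is continuous and nonconstant. Choose $\alpha$ so that $\kappa(\alpha)$ is not an eigenvalue of $A$ on $X'$. After normalizing $t$, the first term has the form (4.1), while the second lies in $\mathcal Q$. Lemmas 4.3 and 4.4 give $w(T)\ge\frac32(m-r-3)-2$. □

## 4.4 The Case of Large Defect

We now make up for the $r$ lost dimensions by placing a cubic with exponentially many wells on one of the spheres. Write $T(\cdot,\cdot,\cdot)$ for the symmetric trilinear form of $T$.

Suppose that $T$ vanishes on a subspace $X$. Then for every linear map $L:X\to\mathbb R^m$,
$$w(T)\ge w\big(T(x,x,Lx)|_X\big).\tag{4.2}$$
To see this, restrict $T$ to the subspace $\{x+\delta Lx:x\in X\}$. We have $T(x+\delta Lx)/(3\delta)\to T(x,x,Lx)$ and $\|x+\delta Lx\|^2\to\|x\|^2$, so Lemma 3.1(i) applies.

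Call a subspace $U$ *free* if $T$ vanishes on $U$ and every quadratic form on $U$ equals $T(\cdot,\cdot,e)|_U$ for some vector $e$.

The next proof combines two known ideas. The passage from a fiber of the gradient to a vanishing subspace is used in the theory of tensor rank; see Adiprasito, Kazhdan and Ziegler [2021] and Cohen and Moshkovitz [2022]. The use of odd degree to find vanishing subspaces goes back to Birch [1957].

**Lemma 4.5**

*Put $s=k(k+1)/2$ and $s'=k(k+1)(k+2)/6$. Let $T$ be a cubic form on $\mathbb R^d$ that vanishes on no subspace of codimension less than $s+s'$. Then $T$ has a free subspace of dimension $k$.*

**Proof** Let $u(\tau)$ be a smooth curve in a fiber of the map $u\mapsto T(u,u,\cdot)$. Differentiating gives $T(u,u',\cdot)=0$ and $T(u',u',\cdot)+T(u,u'',\cdot)=0$. Evaluating the second identity at $u'$ gives $T(u')=0$. Thus $T$ vanishes on the tangent spaces of any submanifold of a fiber, and every fiber has codimension at least $s+s'$.

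Let $\mathcal B\subset(\mathbb R^d)^k$ be the cone of tuples for which the $s$ covectors $T(u_i,u_j,\cdot)$, $i\le j$, are dependent. Fix a nonzero symmetric matrix $a$. After diagonalizing $a$, the equation $\sum a_{ij}T(u_i,u_j,\cdot)=0$ confines one vector to a fiber once the others are given. So its solution set has codimension at least $s+s'$. Up to scale, $a$ has $s-1$ parameters. Hence $\mathcal B$ has codimension at least $s'+1$.

It follows that some linear subspace of dimension $s'+1$ meets $\mathcal B$ only at the origin. By the Borsuk–Ulam theorem, the $s'$ odd functions $T(u_i,u_j,u_l)$, $i\le j\le l$, have a common zero on its unit sphere. This tuple is not in $\mathcal B$, so it spans a free subspace of dimension $k$. □

**Lemma 4.6**

*Let $T$ on $\mathbb R^m$ have defect $r\ge3k^3$. After a multiple of $\|x\|^2$ is subtracted from $T$, there are a free subspace $U$ of dimension $k$ and a subspace $Z\perp U$ such that $T$ vanishes on $U\oplus Z$ and $\dim Z\ge m-3r^2$.*

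**Proof** With $s$ and $s'$ as above, we have $r\ge2s+s'$. We may assume that $T$ vanishes on a subspace $X$ of codimension $r$.

For $e\in X^\perp$ put $A_e=T(\cdot,\cdot,e)|_X$. Call $e$ *small* if $A_e-\lambda\|x\|^2$ has rank less than $s+k$ for some $\lambda$. Let $E$ be the span of the small vectors.

1. *$\dim E\le r-s$.* Choose an $s$-dimensional subspace $E'\subset X^\perp$ with $E'\cap E=0$. Each nonzero $e\in E'$ has $\operatorname{rank}A_e\ge s+k$.

   For such an $e$, the tuples in $X^k$ with all $A_e(u_i,u_j)=0$ have codimension at least $s$. Indeed, the tuples with dependent $A_eu_1,\dots,A_eu_k$ have codimension $\operatorname{rank}A_e-k+1>s$. At the other tuples, the $s$ equations have independent differentials.

   Up to scale, $e$ has $s-1$ parameters. So for some tuple the map $e\mapsto(A_e(u_i,u_j))$ is injective on $E'$, and hence onto the symmetric matrices. This tuple spans a free subspace $U\subset X$. Take $Z=X\cap U^\perp$.

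2. *$\dim E>r-s$.* Choose a basis $e_i$ of $E$ consisting of small vectors. Subtract a suitable $\ell(x)\|x\|^2$ with $\ell|_X=0$, so that every $A_{e_i}$ has rank less than $s+k\le r$.

   Let $Z$ consist of the $z\in X$ that lie in the kernel of every $A_{e_i}$ and satisfy $T(z,E,E)=0$. Then $\dim Z\ge m-r-2r^2$, and $T(z,\cdot,\cdot)$ vanishes on $X\oplus E$ for each $z\in Z$.

   Let $V$ be the orthogonal complement of $Z$ in $X\oplus E$. If $T$ vanishes on $V'\subset V$, it vanishes on $V'\oplus Z$, whose dimension is then at most $\dim X$. So $V'$ has codimension at least $\dim E>s+s'$ in $V$. Lemma 4.5 gives a free subspace $U\subset V$. □

**Theorem 4.2**

*Let $j\ge2$, and let a cubic form $T$ on $\mathbb R^m$ have defect $r\ge3(j^2+j+2)^3$. Then*
$$w(T)\ge\tfrac32m-7r^2+2^j .$$

**Proof** Put $d=j(j+1)/2$. On $\mathbb R^d$, with coordinates $\xi_i$ ($1\le i\le j$) and $\eta_{il}$ ($i<l$), consider
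$$G_0=\sum_{i<l}\eta_{il}\xi_i\xi_l .$$
This is the cubic of Nesterov [2003] with all pairs present. It satisfies
$$G_0\ge-\|\eta\|\Big(\tfrac12\big(\|\xi\|^4-\textstyle\sum_i\xi_i^4\big)\Big)^{1/2}.$$
On a sphere centered at the origin, its minimum is therefore attained exactly when the $|\xi_i|$ are equal, $\|\xi\|^2=2\|\eta\|^2$, and $\eta$ is a negative multiple of $(\xi_i\xi_l)$. There are $2^j$ such points, so $G_0$ plus a suitable constant has $2^j$ wells on the sphere.

Apply Lemma 4.6 with $k=2d+2$. Since $U$ is free, we can choose $e$ so that $A=T(\cdot,\cdot,e)$ has the eigenvalues $1$ and $-1$ on $U$, each $d+1$ times.

The subspace $\{z\in Z:A(z,U)=0\}$ has dimension at least $m-4r^2$. Let $Z'$ be the subspace of it given by Lemma 4.4. The multiplicities of $A$ on $Z'$ then satisfy
$$\sum_i\chi(M_i)\ge\tfrac32m-6r^2-2\ge\tfrac32m-7r^2 .$$

Choose distinct $b,c\in(-1,1)$ that are not eigenvalues of $A$ on $Z'$. Split $U$ into $d+1$ orthogonal planes, each spanned by eigenvectors for $1$ and $-1$. Select a unit vector with $A=c$ in the first plane, and one with $A=b$ in each of the others. Call the corresponding coordinates $t\in\mathbb R$ and $v\in\mathbb R^d$. Let $X$ be the sum of their span and $Z'$. On $X$ we have
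$$tA-ct\|x\|^2=t\big((b-c)\|v\|^2+A(z)-c\|z\|^2\big),$$
which has the form (4.1).

Write $G_0(v)+(b-c)v_1^3=\sum_iv_iB_i(v)$ with quadratic forms $B_i$. Choose vectors $e_i$ with $T(\cdot,\cdot,e_i)=B_i(v)$ on $U$, and put
$$G=\sum_iv_i\,T(x,x,e_i).$$
On the sphere belonging to the block $v$, we have $G-(b-c)v_1^3=G_0$. On the other spheres $v=0$, and so $G=0$.

Lemmas 4.2 and 4.3 now give $w(tA+\varepsilon^3G)\ge2^j+\frac32m-7r^2$ for small $\varepsilon$. Finally, apply (4.2) with $Lx=te+\varepsilon^3\sum_iv_ie_i$. □

## 4.5 Proof of the Lower Bounds

**Proof of Theorem 2.3** The first bound follows from Lemma 3.3 and Theorem 4.1 with $m=n-1$.

For the second, the largest $j$ allowed in Theorem 4.2 is $(r/3)^{1/6}+O(1)$. Since $3^{-1/6}>1/2$, we have $2^j-7r^2\ge2^{r^{1/6}/2}$ whenever $r$ exceeds an absolute constant $r_0$. For $r\le r_0$, the first bound implies the second if $C'$ is large enough. □

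**Proof of Theorem 2.1** Lemma 3.4 and Theorem 2.3 give $\beta(K)\ge\frac32n-C'$. The strict local solutions supplied by Lemma 3.2 have distinct values, so at most one of them is global. Take $C=C'+1$. □

# Chapter 5. An Extremal Trust Region

This chapter proves Theorem 2.2. We have $p''<0$ on $[-1,1]$ and $p'(\pm1)\ne0$, so $K_*$ is convex with analytic boundary. It is not an ellipsoid, because a plane section through its axis is bounded by an oval of the irreducible cubic curve $y^2=p(t)$.

Put $m=n-1$. After a rotation of $y$, any quadratic can be written as
$$q=q_0(t)+\sum_{i=1}^m\big(\Lambda_iy_i^2+2c_i(t)y_i\big),$$
with $q_0$ quadratic and the $c_i$ affine. The slice of $\partial K_*$ at height $t$ is the sphere $\|y\|^2=p(t)$. The Lagrangian dual function of $q$ on this slice is
$$\Phi(t,\mu)=q_0(t)-\mu p(t)-\sum_{i=1}^m\frac{c_i(t)^2}{\Lambda_i+\mu}.$$
In the notation of Lemma 2.1, $\Phi_\mu=\varphi(\mu)-p(t)$. Where $\Phi_\mu=0$, the point $y(\mu)$ is stationary on the slice and has value $\Phi(t,\mu)$.

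## 5.1 The Number of Components

If a component of a sublevel set in $K_*$ misses $\partial K_*$, then $q$ has an interior local minimizer. In that case $q$ is convex and the sublevel set is connected. So it suffices to bound the number $\beta$ of components of $\{q\le0\}$ on $\partial K_*$.

As in Lemma 3.2, these components give wells after a small constant is subtracted from $q$, and the wells survive small perturbations. We may therefore assume the following.

- There are $\beta$ components, each containing a point where $q<0$.
- $\Lambda_1<\dots<\Lambda_m$, and $c_1,c_2$ are nonconstant, with zeros $\tau_1,\tau_2$.
- Zero is a regular value of $\Phi$, and no polynomial $\Phi(\cdot,\mu)$ vanishes identically.

For the last condition, vary the constant term of $q_0$ and use Sard's theorem. Only $\mu=0$ could give the zero polynomial.

A component that meets a slice contains a local solution on that slice. By Lemma 2.1(i), at most six components meet the slices $t=\pm1,\tau_1,\tau_2$. Discard them.

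Call a remaining component *of the first kind* if it contains the global solution on some slice, and *of the second kind* otherwise. Let their numbers be $\beta_1$ and $\beta_2$.

By an *island* we mean a component of $\{\Phi>0\}$ with compact closure in the region $\mu>-\Lambda_1$, or a component of $\{\Phi<0\}$ with compact closure in the region $-\Lambda_2<\mu<-\Lambda_1$.

1. *There are at least $\beta_1-2$ positive islands.* For $|t|<1$ and $t\ne\tau_1$, the global solution on the slice is unique and depends continuously on $t$. Its value is $V(t)=\max_{\mu>-\Lambda_1}\Phi(t,\mu)$.

   A component of the first kind contains this solution for every $t$ in its projection on the $t$-axis. Hence these projections are disjoint compact intervals. At least $\beta_1-2$ of the closed gaps $J$ between consecutive intervals avoid $\tau_1$.

   On such a gap $V>0$ somewhere, since otherwise the curve of global solutions would join two components. At the ends of $J$ we have $V\le0$. Also $\Phi\to-\infty$ uniformly on $J$ as $\mu\downarrow-\Lambda_1$ or $\mu\to\infty$. So there is an island over the interior of $J$.

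2. *There are at least $\beta_2$ negative islands.* Let $\mathcal C$ be a component of the second kind, with projection $I$. For each $t\in I$, it contains the unique non-global solution on the slice. Hence different components of this kind have disjoint projections.

   For $t\in I$, the function $\Phi_\mu(t,\cdot)$ is strictly convex on $(-\Lambda_2,-\Lambda_1)$ and tends to $+\infty$ at both ends. By Lemma 2.1(iii) it has two simple zeros $\nu(t)<\mu(t)$, and the larger gives the non-global solution. Both zeros are continuous in $t$.

   We claim that $\Phi(t,\nu(t))>0$. Consider the circle in the slice through $y(\nu(t))$ and the two local solutions. On this circle $q$ is a nonconstant trigonometric polynomial of degree at most two, so it has at most four stationary points. The two solutions lie in different components of $\{q\le0\}$, so each arc between them contains a positive maximum. The stationary point $y(\nu(t))$ must be one of these maxima, which proves the claim.

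   The minimum of $\Phi(t,\cdot)$ on $[\nu(t),-\Lambda_1)$ is $\Phi(t,\mu(t))$. This is also the minimum of $q$ on the part of $\mathcal C$ in the slice. It is negative for some $t$, and it is zero at the ends of $I$ because $\mathcal C$ extends no further. Finally, $\Phi\to+\infty$ uniformly on $I$ as $\mu\uparrow-\Lambda_1$. So there is an island over $I$.

3. *There are at most $(3m+4)/2$ islands.* At the highest and the lowest point of the closure of an island, we have $\Phi=\Phi_t=0$. Different islands have disjoint closures, because zero is a regular value.

   A nonzero polynomial of degree at most three has at most one multiple root. So all these points have different values of $\mu$. Each value is a zero of the discriminant $D(\mu)$ of $\Phi(\cdot,\mu)$, regarded as a cubic in $t$.

   The discriminant is a form of degree four in the coefficients, and it vanishes at the polynomial $c_i(t)^2$. Hence $D$ has a pole of order at most three at $-\Lambda_i$. At infinity $D(\mu)/\mu^4$ tends to the discriminant of $p$, which is nonzero. Thus $D(\mu)\prod_i(\Lambda_i+\mu)^3$ is a polynomial of degree $3m+4$, and the bound follows.

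Together these steps give $\beta_1+\beta_2-2\le(3m+4)/2$. Therefore
$$\beta\le\tfrac32m+10<\tfrac32n+9 .\qquad\square$$

## 5.2 The Number of Strict Local Solutions

An interior strict local solution is the only local solution, so we may again work on $\partial K_*$. Any finite set of strict local minimizers gives equally many nearby local minimizers after a small perturbation.

Write $\Phi_t=3\mu t^2+a(\mu)t+b(\mu)$. By perturbing $H$, we may assume that the $\Lambda_i$ are distinct and nonzero, that all $c_i$ are nonconstant, and that $a(0)\ne0$.

For almost every $g$, the restriction of $q$ to $\partial K_*$ is a Morse function, and no stationary point has its multiplier in $\{0,-\Lambda_1,\dots,-\Lambda_m\}$. The second property holds because a fixed multiplier confines $g$ to a smooth image of $\partial K_*$. The stationary points then correspond to distinct solutions of $\Phi_t=\Phi_\mu=0$.

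Let $t_1(\mu)$ and $t_2(\mu)$ be the roots of $\Phi_t$, and form the rational function
$$R(\mu)=\Phi_\mu(t_1,\mu)\,\Phi_\mu(t_2,\mu).$$
Its possible poles are as follows.

- At $\mu=-\Lambda_i+\varepsilon$, one root is $O(1/\varepsilon)$ and gives a factor $O(\varepsilon^{-4})$. The other is within $O(\varepsilon)$ of the zero of $c_i$ and gives a bounded factor.
- Near $\mu=0$, one root is $O(1/\mu)$ and gives a factor $O(\mu^{-3})$. The other is bounded.
- At infinity the roots tend to those of $p'$, so $R$ has a finite nonzero limit.

Thus $R$ has at most $4m+3=4n-1$ zeros, counted with multiplicity. Two stationary points with the same multiplier give a double zero. So there are at most $4n-1$ stationary points.

A Morse function with $k$ local minima on a closed connected manifold of dimension at least two has at least $k-1$ points of index one and at least one maximum. Hence $2k\le4n-1$, and $N(K_*)\le2n-1$. □

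# Chapter 6. Concluding Remarks

For smooth convex trust regions in $\mathbb R^n$, $n\ge3$, the worst-case number of separated local solutions is two for ellipsoids and at least $3n/2-C$ for every other shape. The body $K_*$ shows that only the additive constant can be improved.

Some smoothness is necessary. Join the half-ball $\|y\|^2+t^2\le1$, $t\ge0$, to the half-ellipsoid $\|y\|^2+t^2/4\le1$, $t\le0$. The result is strictly convex with $C^{1,1}$ boundary. Each open half of the boundary carries at most two strict local solutions, and so does the equator. Hence $\beta\le N\le6$ in every dimension.

One question remains unsettled. If the local solutions need not be separated at a common level, we have shown only that the least value of $N(K)$ over smooth convex non-ellipsoids lies between $3n/2-C$ and $2n-1$.
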